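# Tight Sample Bounds for Active Regression via Local Barriers

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Price showed that regression over a $d$-dimensional linear family with condition number $K$ takes $O(d/\varepsilon)$ labels and $O(K\log d+K/\varepsilon)$ unlabeled samples. They also gave one family on which coupon collecting forces the $K\log d$ term. We determine how far this term can be improved.

We prove a lower bound, valid for *every* family, on the number of i.i.d. samples needed to preserve all norms from below. We then show that it is always attained, up to constant factors, at failure probability $1/d$ or less. As a result, the optimal number of unlabeled samples becomes
$$\Theta(R\log d+K/\varepsilon),$$
where $1/R$ is the least probability of a set carrying half the energy of some function in the family. We always have $R\le 2K$, and $R$ is often far smaller. In particular, leverage score sampling needs only $O(d)$ labels whenever $R\le d/\log d$, whereas small-ball arguments give this for $R=O(1)$.

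## 1 Introduction

We consider how many independent samples it takes to see every function in a linear family. Let $\mathcal F$ be a $d$-dimensional space of real functions with norm $\|f\|_D^2=\mathbb E_{x\sim D}f(x)^2$. For $x_1,\dots,x_n$ drawn independently from $D$, define
$$\tau(x)=\sup_{f\in\mathcal F,\ \|f\|_D=1}f(x)^2,\qquad \lambda_n=\min_{f\in\mathcal F,\ \|f\|_D=1}\ \frac1n\sum_{i=1}^n f(x_i)^2 .$$
The condition number of $\mathcal F$ is $\sup_x\tau(x)$. If it is at most $K$, the matrix Chernoff bound gives $\lambda_n=\Omega(1)$ from $O(K\log d)$ samples.

This logarithm appears twice in the work of Chen and Price [CP19]. They remove it from the label complexity by dependent sampling. They keep it in the unlabeled complexity, where it is necessary for a family of indicator functions. We ask which families force it.

**A lower bound for every family.** A sample can fail to see a function $f$ for two reasons. It may miss a rare set that carries much of the energy of $f$, as in the coupon collector problem. Or it may meet that energy only at points with $\tau(x)\gg n$, where a small perturbation of $f$ cancels it. The energy that survives both effects is
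$$\alpha(K,p)=\inf\Big\{\mathbb E\big[f(x)^2\,1_{\tau(x)\le K}\,1_{x\notin S}\big]\ :\ f\in\mathcal F,\ \|f\|_D=1,\ D(S)\le p\Big\}.$$

**Theorem 1.1.** *For any $\mathcal F$ and $D$, any $\varepsilon\in(0,1)$ and $p\le 1/2$, and any $n\le 10^{-4}\varepsilon^2K$,*
$$\Pr\big[\lambda_n<\alpha(K,p)+2p+\varepsilon\big]\ \ge\ \frac{\varepsilon}{6}(1-p)^n .$$

This bound uses a single pair $(f,S)$, while a sample must handle exponentially many at once. Our main result is that it is nevertheless tight: all the pairs together cost no more than a union bound over $d$ of them.

**Theorem 1.2.** *There is a constant $C_0$ such that for any $\mathcal F$ and $D$, any $K>0$, and any $\varepsilon,\delta,p\in(0,1]$, if*
$$n\ \ge\ C_0\,\varepsilon^{-5}\Big(K+\frac1p\ln\frac{2d}{\delta}\Big),$$
*then $\lambda_n\ge\alpha(K,p)-\varepsilon$ with probability at least $1-\delta$.*

Neither theorem assumes anything about $D$. Together they determine the lower tail of the smallest eigenvalue of the sample covariance matrix of any isotropic distribution.

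**Corollary 1.3.** *Let $\varepsilon\in(0,1)$, $\delta\le\min(1/d,\varepsilon^2/100)$, $t=\ln(1/\delta)$, and $a(m)=\alpha(m,t/m)$. Let $\lambda(n,\delta)$ be the largest $\lambda$ with $\Pr[\lambda_n<\lambda]\le\delta$. For a universal constant $C$ and all $n\ge C\varepsilon^{-5}t$,*
$$a(\varepsilon^5n/C)-\varepsilon\ \le\ \lambda(n,\delta)\ \le\ a(Cn/\varepsilon^2)+\varepsilon .$$

**Unlabeled samples in active regression.** Now let $(x,y)$ have any joint distribution with marginal $D$. Let $f^*\in\mathcal F$ minimize $\mathbb E(y-f(x))^2$, and call the minimum $\mathrm{OPT}$. Define the *coupon number* $R_\beta$ by
$$1/R_\beta=\inf\big\{D(S)\ :\ \|f1_S\|_D^2\ge 1-\beta\text{ for some } f\in\mathcal F\text{ with }\|f\|_D=1\big\},$$
and write $R=R_{1/2}$. If $\tau\le K$ everywhere, then $1\le R\le 2K$.

**Theorem 1.4.** *Let $\varepsilon,\delta\in(0,1/2]$.*

1. *If $\tau\le K$, the algorithm of [CP19] needs only $n=O(R\log(d/\delta)+K/\varepsilon)$ unlabeled samples and $O(d/\varepsilon)$ labels. Conditioned on an event of probability $1-\delta$, its output satisfies $\mathbb E\|\tilde f-f^*\|_D^2\le\varepsilon\,\mathrm{OPT}$.*
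2. *For every $K\ge d$ and every divisor $r$ of $d$, there is a family with condition number $K$ and $R=\Theta(K/r)$ on which any algorithm needs $\Omega(R\log d+K/\varepsilon)$ samples to achieve $\|\tilde f-f^*\|_D^2\le\varepsilon\,\mathrm{OPT}$ with probability $3/4$. This holds even if $D$ is known and every sample is labeled.*

**When dependent sampling is needed.** At high confidence, the coupon term is necessary for every family and every algorithm. We say that $\tilde f\in\mathcal F$ *achieves ratio $\rho$* if $\mathbb E(y-\tilde f(x))^2\le\rho\,\mathrm{OPT}$.

**Theorem 1.5.** *Let $\tau\le K$, $\beta\in(0,1/2]$, and $\delta\in(0,1/4]$. Consider algorithms that receive $n$ labeled i.i.d. samples and must succeed with probability $1-\delta$ for every distribution of the labels.*

1. *If $n<d$, or if $R_\beta\ge4$ and $n<\frac14R_\beta\ln\frac1{2\delta}$, no algorithm achieves a ratio below $1/\beta$.*
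2. *Some algorithm achieves ratio $65/\beta$ with $n=O\big(\beta^{-5}(K+R_\beta\log(d/\delta))\big)$.*

Leverage score sampling is the special case in which $D$ is replaced by $D_{\mathcal F}=\tau D/d$, and functions and labels are multiplied by $\sqrt{d/\tau}$. Then $K=d$, and $R_\beta$ measures sets by $D_{\mathcal F}$. So at confidence $1-1/d$, leverage score sampling needs $\Theta(d+R_\beta\log d)$ labels on every family, for constant $\beta$ and up to a constant factor in the ratio.

**Example 1.6.** Consider polynomials of degree at most $k$ on $[-1,1]^m$, so that $d=\binom{m+k}{k}$. This is Example 1.4 of [CP19], where leverage score sampling is charged a factor of $\log d$. We show that it loses no such factor when $m\ge Ck$. The same holds for uniform sampling on $\{\pm1\}^m$.

Our results have three limitations. We have not optimized the power of $\varepsilon$ in Theorem 1.2. At constant failure probability, we show tightness only for the worst family with given $K$ and $R$. Finally, we control only the smallest eigenvalue, which is all that regression needs.

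### 1.1 Related Work

**Bounds from the condition number.** The $K\log d$ bound goes back to Rudelson [Rud99]; see [Tro12] for the matrix Chernoff form and [CDL13] for least squares. It is essentially the case $p=1/K$ of Theorem 1.2. The universality bounds of [BvH24] sharpen the leading term, but still need $n$ to exceed $K$ by logarithmic factors.

**Bounds from marginals.** The logarithm disappears if all functions in $\mathcal F$ satisfy a moment or small-ball condition with dimension-free constants [SV13, Yas14, KM15, Oli16, Tik18]. Such conditions make $R_\beta=O(1)$ for a constant $\beta$. For general $R$, the small-ball method needs $O(Rd)$ samples, which beats leverage score sampling's $O(d\log d)$ bound only when $R\ll\log d$.

**Bounds from both.** Let $\kappa_4=\sup_f\mathbb Ef^4/\|f\|_D^4$. By Cauchy–Schwarz,
$$R\le4\kappa_4.\tag{1}$$
El Hanchi, Maddison and Erdogdu [EME24] attach $\log(1/\delta)$ to $\kappa_4$, but leave $\log d$ on a matrix variance that is of order $K$ under leverage score sampling. The closest work to ours is by Tropp [Tro25], who compares $\lambda_n$ to the smallest eigenvalue of a Gaussian matrix at a loss of order $\sqrt{\kappa_4\log d/n}$. That Gaussian matrix must then be analyzed family by family, and the general estimate for it restores $K\log d$. Moreover, $\kappa_4$ can be of order $K$ while $R=O(1)$.

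| Method | Samples for $\lambda_n=\Omega(1)$ |
|---|---|
| Matrix Chernoff [Tro12, CDL13, CP19] | $O(K\log d)$ |
| Small ball [Yas14, KM15] | $O(Rd)$ |
| This work | $O(K+R\log d)$ |

**Organization.** We outline the proofs in Section 2 and fix notation in Section 3. We prove Theorem 1.2 in Section 4 and apply it to regression in Section 5. Section 6 contains the lower bounds, and Section 7 treats polynomials.

## 2 Proof Overview

**Lower bounds.** Condition on the sample missing $S$. At each sampled point with large $\tau$, subtract from $f$ the smallest function that cancels it there. These corrections have small norm, so they barely affect the other samples.

**One barrier for each point.** For Theorem 1.2, let $A=\sum_iX_iX_i^\top$, where $X_i$ lists the values of an orthonormal basis at $x_i$. The barrier method of Batson, Spielman and Srivastava [BSS12] was adapted to i.i.d. samples by Srivastava and Vershynin [SV13]. They advance a level $l$ while keeping $\operatorname{Tr}(A-l)^{-1}$ fixed.

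We instead give each vector $x$ its own level, at which $x^\top(A-l)^{-1}x$ stays fixed. A new sample $X$ advances this level by about $\langle u,X\rangle^2$, for a single unit vector $u$ determined by the past. A scalar Chernoff bound therefore applies. However, this requires $X$ to be *light*, meaning that $X^\top(A-l)^{-1}X$ is small. It also requires all eigenvalues to stay above $l$.

**Tracking every level.** Neither requirement holds everywhere, so we count the violations. A potential $W(A-l)$ adds the number of low eigenvalues to the excess weight of the points that are not light. Within a batch of samples, we lift the low eigenvalues and add artificial weight along the heavy points. Both changes cost $O(W(A-l))$.

This bounds the new potential at an advanced level by two terms: a constant times the old potential at $l$, and a tiny multiple of the old potential at a slightly higher level. An exponential function of $l$, moving at speed almost $\alpha$, dominates this recursion. The parameter $K$ only sets its starting position, and $d$ only sets its height. This is why $K$ and $\log d$ never multiply.

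## 3 Notation

Fix an orthonormal basis of $\mathcal F$ and let $v(x)\in\mathbb R^d$ be its values at $x$. Then $\mathbb E\,vv^\top=I$ and $\tau(x)=\|v(x)\|^2$. We identify $u\in\mathbb R^d$ with the function $\langle u,v(\cdot)\rangle$, and write $\|f\|_n^2=\frac1n\sum_if(x_i)^2$.

In matrix expressions, a scalar stands for that multiple of $I$. For symmetric $A$, let $N_s(A)$ be the number of eigenvalues less than $s$, and let $A\vee s$ be obtained by raising them to $s$. A perturbation of rank $r$ changes $N_s$ by at most $r$. We write $\|\cdot\|_1$ for the trace norm and $z_+=\max(z,0)$.

We use the Golden–Thompson inequality $\operatorname{Tr}e^{A+B}\le\operatorname{Tr}e^Ae^B$ and the Sherman–Morrison formula
$$(M+yy^\top)^{-1}=M^{-1}-\frac{M^{-1}yy^\top M^{-1}}{1+y^\top M^{-1}y}.$$

## 4 Performance of i.i.d. Samples

In this section we prove the following statement, which implies Theorem 1.2.

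**Theorem 4.1.** *Let $L\ge1$. Let $X\in\mathbb R^d$ be a random vector with $\mathbb EXX^\top\preceq I$, $\|X\|^2\le K$, and*
$$\mathbb E\min(\langle u,X\rangle^2,L)\ge\alpha\quad\text{for every unit vector }u.$$
*For $\gamma\in(0,1/100]$, with probability at least $1-\delta$, independent copies of $X$ satisfy*
$$\lambda_{\min}\Big(\sum_{i=1}^nX_iX_i^\top\Big)\ge(\alpha-22\gamma)n-O\Big(\gamma^{-4}\big(K+L\ln\tfrac{2d}\delta\big)\Big).$$

The hypotheses give $\alpha\le1$ and $\mathbb EXX^\top\succeq\alpha$. We may assume $\alpha>22\gamma$. Fix
$$T=\lceil3L\gamma^{-4}\rceil,\qquad b=\gamma^4/16,\qquad\eta=e^{-3/\gamma^2},\qquad\nu=\alpha-21\gamma .$$
We process the samples in batches of size $T$. For $M\succ0$ and symmetric $A$, define
$$h(M)=T\cdot\mathbb E\,(X^\top M^{-1}X-b)_+,\qquad W(A)=N_{2T}(A)+h(A\vee2T).$$
The function $h$ is nonincreasing in the semidefinite order. Since $\mathbb EXX^\top\preceq I$, any $M_1,M_2\succeq T$ satisfy
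$$|h(M_1)-h(M_2)|\le T\,\|M_1^{-1}-M_2^{-1}\|_1\le\operatorname{rank}(M_1-M_2).\tag{2}$$

The next two lemmas describe one batch. In both, $M\succeq2T$ is fixed and $M'=M+\sum_{i=1}^TX_iX_i^\top$.

**Lemma 4.2.** $\ \mathbb E\,h(M'-\nu T)\le5\gamma^{-1}h(M)+\eta\,h(M-\nu T)$.

**Lemma 4.3.** $\ \mathbb E\,N_{(2+\nu)T}(M')\le2\gamma^{-2}h(M)+\eta\,N_{4T}(M)$.

Both proofs use the same auxiliary process. Call $y$ *light* if $y^\top M^{-1}y\le2b$, and *heavy* otherwise. Set
$$B=\frac T\gamma\,\mathbb E\big[XX^\top1_{X\text{ heavy}}\big],\qquad M_t=M+B+\sum_{i\le t,\ X_i\text{ light}}X_iX_i^\top .$$
Then $M_T\preceq M'+B$. Since $z\le2(z-b)$ for $z>2b$, we also have
$$\operatorname{Tr}(M^{-1}B)\le2h(M)/\gamma.\tag{3}$$

We prove the lemmas in Sections 4.1 and 4.2, and combine them in Section 4.3.

### 4.1 Proof of Lemma 4.2

**Claim 4.4.** *Fix $x\in\mathbb R^d$ and let $\varphi=\max(b,x^\top M^{-1}x)$. With probability at least $1-\eta$, we have $x^\top(M_T-\nu T)^{-1}x\le\varphi$.*

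*Proof.* Let $s_t$ be the largest $s\in[0,T]$ with $x^\top(M_t-s)^{-1}x\le\varphi$. It exists and is nondecreasing in $t$.

Suppose $s_t<T$, and put $G=(M_t-s_t)^{-1}$ and $u=Gx$. Then $x^\top Gx=\varphi$, so $u\ne0$. Also $G\preceq2M^{-1}\preceq1/T$.

We first show that heavy points carry little of the energy of $u$. Since $G^{-1}\succeq M+B-T$ and $2\langle u,x\rangle-u^\top Mu\le x^\top M^{-1}x$,
$$\varphi=2\langle u,x\rangle-u^\top G^{-1}u\le\varphi-u^\top Bu+T\|u\|^2 .$$
Hence $\mathbb E[\langle u,X\rangle^21_{X\text{ heavy}}]\le\gamma\|u\|^2$. So the variable
$$\zeta_{t+1}=\min\big(\langle u,X_{t+1}\rangle^2/\|u\|^2,\ L\big)\cdot1_{X_{t+1}\text{ light}}$$
has mean at least $\alpha-\gamma$ given the past.

Next we show that
$$s_{t+1}\ge\min\big(T,\ s_t+(1-\gamma)\zeta_{t+1}\big).\tag{4}$$
Write $\zeta=\zeta_{t+1}$ and assume $\zeta>0$. Scale $X_{t+1}$ by a factor at most $1$ to get a vector $y$ with $\langle u,y\rangle^2=\zeta\|u\|^2$. Then $y^\top Gy\le4b$ and $\|Gy\|^2\le4b/T$. For $G'=(G^{-1}+yy^\top)^{-1}$, the Sherman–Morrison formula gives
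$$x^\top G'x\le\varphi-\frac{\zeta\|u\|^2}{1+4b},\qquad\|G'x\|\le\big(1+\sqrt{4b\zeta/T}\big)\|u\|\le(1+\gamma^2)\|u\|.$$
Let $\sigma=(1-\gamma)\zeta\le\gamma^4T$. Because $G'\preceq1/T$, we have $(G'^{-1}-\sigma)^{-1}\preceq G'+\frac{\sigma}{1-\gamma^4}G'^2$. Therefore
$$x^\top(G'^{-1}-\sigma)^{-1}x\le\varphi+\zeta\|u\|^2\Big(\frac{(1-\gamma)(1+\gamma^2)^2}{1-\gamma^4}-\frac1{1+4b}\Big)\le\varphi .$$
Since $M_{t+1}-s_t\succeq G'^{-1}$, this proves (4).

If $s_t=T$, set $\zeta_{t+1}=1$. Then (4) always holds, and every $\zeta_t$ lies in $[0,L]$ with conditional mean at least $\alpha-\gamma$. Using $e^{-z}\le1-(1-\gamma/2)z$ on $[0,\gamma]$, Markov's inequality for $\exp(-\gamma\sum_t\zeta_t/L)$ gives
$$\Pr\Big[\sum_{t=1}^T\zeta_t\le(\alpha-3\gamma)T\Big]\le e^{-\gamma^2T/L}\le\eta .$$
Outside this event, (4) gives $s_T\ge(1-\gamma)(\alpha-3\gamma)T\ge\nu T$. ∎

*Proof of Lemma 4.2.* When the event of Claim 4.4 fails, we still have $(M_T-\nu T)^{-1}\preceq(M-\nu T)^{-1}$. Averaging over $x$ distributed as an independent copy of $X$ gives
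$$\mathbb E\,h(M_T-\nu T)\le h(M)+\eta\,h(M-\nu T).$$

It remains to remove $B$. Let $H=M'-\nu T$, so that $H\succeq M/2\succeq T$. We have $0\preceq H^{-1}-(H+B)^{-1}\preceq H^{-1}BH^{-1}$. By (2) and (3),
$$h(H)-h(H+B)\le T\operatorname{Tr}(H^{-2}B)\le2\operatorname{Tr}(M^{-1}B)\le4h(M)/\gamma .$$
Finally, $h(H+B)\le h(M_T-\nu T)$, since $M_T\preceq M'+B$. ∎

### 4.2 Proof of Lemma 4.3

Let $P$ project onto the eigenvectors of $M$ with eigenvalue below $4T$, and let $r=N_{4T}(M)$ be its rank. Put $a=\alpha-9\gamma$ and $s=(2+a-9\gamma)T\le3T$.

**Claim 4.5.** $\ \mathbb E\,N_s(M_T)\le\eta r$.

*Proof.* Let $J_t=M_t-s(I-P)$, and regard $Q_t=T\,PJ_t^{-1}P$ as an $r\times r$ matrix on the range of $P$. The matrix $M-s(I-P)$ is at least $M/4$ and agrees with $M$ on that range. Hence
$$J_t\succeq M/4+B\qquad\text{and}\qquad 0\preceq Q_t\preceq1/2.$$
Since $M_T-s=J_T-sP$, the count $N_s(M_T)$ equals the number of eigenvalues of $Q_T$ above $T/s$.

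By the Sherman–Morrison formula, $Q_{t+1}=Q_t-zz^\top$. Here $z=0$ if $y=X_{t+1}$ is heavy, and otherwise
$$z=\sqrt{\frac{T}{1+y^\top J_t^{-1}y}}\;PJ_t^{-1}y .$$
A light $y$ has $y^\top J_t^{-1}y\le8b$, so $\|z\|^2\le8b\|Q_t\|\le4b$. We also have
$$\mathbb E[XX^\top1_{X\text{ light}}]\succeq\alpha-\gamma B/T,\qquad T^2PJ_t^{-2}P\succeq Q_t^2,\qquad J_t^{-1}BJ_t^{-1}\preceq J_t^{-1}.$$
Given the past, these imply
$$\mathbb E\,zz^\top\succeq\frac{\alpha Q_t^2-\gamma Q_t}{(1+8b)T}.\tag{5}$$

Let $\theta=4\gamma^{-3}\le T$. We compare $Q_t$ with the sequence $c_t=1/(2+at/T)\in[1/3,1/2]$ through
$$\Phi_t=\operatorname{Tr}\exp\big(\theta(Q_t-c_t)\big).$$
Note that $\Phi_0\le r$ and $c_t-c_{t+1}\le ac_t^2/T$.

Since $\theta\|z\|^2\le\gamma$, we have $e^{-\theta zz^\top}\preceq I-\theta(1-\gamma/2)zz^\top$. Let $(\xi_j,w_j)$ be the eigenpairs of $Q_t$. Given the past, the Golden–Thompson inequality yields
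$$\mathbb E\,\Phi_{t+1}\le\sum_je^{\theta(\xi_j-c_{t+1})}\Big(1-\theta(1-\gamma/2)\,w_j^\top\mathbb E[zz^\top]w_j\Big).$$
We compare each summand with its counterpart $e^{\theta(\xi_j-c_t)}$ in $\Phi_t$.

- If $\xi_j\ge c_t$, then by (5) the last factor is at most $1-\theta(\alpha\xi_j^2-\gamma)/T$. This is at most $\exp(-\theta ac_t^2/T)$, because $9c_t^2\ge1$. So the summand does not increase.
- If $\xi_j<c_t$, then the counterpart and the last factor are both at most $1$. So the summand increases by at most $e^{\theta/(4T)}-1\le\theta/T$.

Thus $\mathbb E\,\Phi_T\le(1+\theta)r$. Since $T/s\ge c_T+\gamma$, we conclude that
$$\mathbb E\,N_s(M_T)\le(1+\theta)e^{-\theta\gamma}r\le\eta r.\qquad∎$$

*Proof of Lemma 4.3.* By (3), the matrix $M^{-1/2}BM^{-1/2}$ has at most $2h(M)/\gamma^2$ eigenvalues above $\gamma$. So on a subspace of at most that codimension, $u^\top Bu\le\gamma u^\top Mu$, and hence $u^\top M_Tu\le(1+\gamma)u^\top M'u$. Since $(1+\gamma)(2+\nu)T\le s$, the min-max principle gives
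$$N_{(2+\nu)T}(M')\le N_s(M_T)+2h(M)/\gamma^2.$$
Now apply Claim 4.5. ∎

### 4.3 Proof of Theorem 1.2

We first remove the assumption $M\succeq2T$.

**Lemma 4.6.** *For any symmetric $A$ and $A'=A+\sum_{i=1}^TX_iX_i^\top$,*
$$\mathbb E\,W(A'-\nu T)\le5\gamma^{-2}\,W(A)+3\eta\,W(A-2T).$$

*Proof.* Take $M=A\vee2T$, so that $M'-A'$ has rank $r=N_{2T}(A)$. Let $r'=N_{2T}(A'-\nu T)$. Then $r'\le N_{(2+\nu)T}(M')+r$.

The matrices $(A'-\nu T)\vee2T$ and $M'-\nu T$ are both at least $T$, and their difference has rank at most $r+r'$. By (2),
$$W(A'-\nu T)\le h(M'-\nu T)+2N_{(2+\nu)T}(M')+3r .$$
By Lemmas 4.2 and 4.3, the expectation of the right side is at most
$$5\gamma^{-2}W(A)+\eta\big(h(M-\nu T)+2N_{4T}(A)\big).$$

To finish, note that $N_{4T}(A)\le W(A-2T)$. Also, by (2) and the monotonicity of $h$,
$$h(M-\nu T)\le N_{4T}(A)+h\big((A\vee4T)-\nu T\big)\le W(A-2T).\qquad∎$$

*Proof of Theorem 4.1.* Let $A_j=\sum_{i\le jT}X_iX_i^\top$, and let $w_j(l)=\mathbb E\,W(A_j-l)$ for $l\in\mathbb R$. Put $l_0=\max(2T,K/b)$ and $q=1/(\gamma^2T)$. We claim that for all $j$ and $l$,
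$$w_j(l)\le2d\exp\Big(q\big(l+l_0-j(\nu-\gamma)T\big)\Big).\tag{6}$$

For $j=0$, this holds because $W\le2d$ always, and $W(-lI)=0$ when $l\le-l_0$. For the inductive step, Lemma 4.6 gives
$$w_{j+1}(l+\nu T)\le5\gamma^{-2}w_j(l)+3\eta\,w_j(l+2T).$$
So it suffices that $5\gamma^{-2}+3\eta e^{2qT}\le e^{q\gamma T}$. This reads $5\gamma^{-2}+3e^{-1/\gamma^2}\le e^{1/\gamma}$, which holds for $\gamma\le1/100$.

If $\lambda_{\min}(A_j)\le l$, then $W(A_j-l)\ge1$. Take $j=\lfloor n/T\rfloor$ and
$$l=j(\nu-\gamma)T-l_0-\gamma^2T\ln(2d/\delta).$$
By (6), this event has probability at most $\delta$. ∎

*Proof of Theorem 1.2.* Let $X=v(x)1_{\tau(x)\le K}$ and $L=1/p$. For a unit vector $u$, the set $S=\{x:\langle u,v(x)\rangle^2>L\}$ has $D(S)\le p$ by Markov's inequality. Hence $\mathbb E\min(\langle u,X\rangle^2,L)\ge\alpha(K,p)$. Apply Theorem 4.1 with $\gamma=\varepsilon/100$. ∎

## 5 Results for Active Learning

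In this section we prove the upper bounds in Theorems 1.4 and 1.5. When $\tau\le K$, the definition of $R_\beta$ gives $\alpha(K,1/(2R_\beta))\ge\beta$. So Theorem 1.2 yields
$$\Pr[\lambda_n\ge\beta/2]\ge1-\delta\quad\text{once}\quad n\ge C\beta^{-5}\big(K+R_\beta\ln(2d/\delta)\big).\tag{7}$$
Write $g_i=y_i-f^*(x_i)$. We use the following result.

**Theorem 5.1** ([CP19, Theorem 1.1]). *Given $n$ points with hidden labels, let $f'\in\mathcal F$ be their least squares fit. For $\varepsilon'<1$, there is an algorithm that reads $O(d/\varepsilon')$ labels and outputs $\tilde f\in\mathcal F$ with $\mathbb E\|\tilde f-f'\|_n^2\le\varepsilon'\cdot\frac1n\sum_i(y_i-f'(x_i))^2$.*

*Proof of Theorem 1.4, part 1.* Let $\mathcal E$ be the event $\lambda_n\ge1/4$, which has probability at least $1-\delta$ by (7). On $\mathcal E$, the normal equations give
$$\|f'-f^*\|_D\le4\,\Big\|\frac1n\sum_ig_iv(x_i)\Big\|.$$
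The summands are independent with mean zero, so $\mathbb E[1_{\mathcal E}\|f'-f^*\|_D^2]\le16K\,\mathrm{OPT}/n$.

Since $f'$ fits the sample at least as well as $f^*$, Theorem 5.1 gives $\mathbb E[1_{\mathcal E}\|\tilde f-f'\|_D^2]\le4\varepsilon'\,\mathrm{OPT}$. The triangle inequality and conditioning on $\mathcal E$ each cost a factor of at most $2$. Take $\varepsilon'=\varepsilon/32$ and $n\ge128K/\varepsilon$. ∎

For high confidence we use least trimmed squares [Rou84]. This requires the sample to survive a few deletions.

*Proof of Theorem 1.5, part 2.* Let $t=\lceil\ln(2/\delta)\rceil$ and $n=2m$. Choose $m\ge16t$ large enough that (7) holds for $m$ samples with failure probability $4^{-8t}\delta/2$.

We claim that with probability at least $1-\delta/2$,
$$\sum_{i\notin I}f(x_i)^2\ge\frac{\beta n}4\|f\|_D^2\qquad\text{for all }f\in\mathcal F\text{ and }|I|\le8t.\tag{8}$$
Indeed, if some $I$ violates (8), a random $m$-subset of the sample avoids $I$ with probability at least $4^{-8t}$. When it does, it has $\lambda_m<\beta/2$. That subset is itself an i.i.d. sample, so the claim follows.

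Output the $\tilde f$ that minimizes the sum of squared residuals after discarding its $4t$ largest ones. If $\mathrm{OPT}=0$, then (8) gives $\tilde f=f^*$. Otherwise let
$$Z=\sum_i\min\Big(1,\frac{t\,g_i^2}{n\,\mathrm{OPT}}\Big).$$
We have $\mathbb Ee^Z\le e^{(e-1)t}$, so $Z\le4t$ with probability at least $1-\delta/2$. In that case $f^*$ has trimmed loss at most $4n\,\mathrm{OPT}$, and so does $\tilde f$. Outside a set of $8t$ indices, $\sum_i(\tilde f-f^*)(x_i)^2\le16n\,\mathrm{OPT}$. By (8), $\|\tilde f-f^*\|_D^2\le64\,\mathrm{OPT}/\beta$. ∎

## 6 Lower Bounds

We first prove the two lower bounds that hold for every family. Then we construct the families of Theorem 1.4.

*Proof of Theorem 1.1.* Write $\alpha=\alpha(K,p)$ and $\rho=n/K\le10^{-4}\varepsilon^2$. Choose a unit vector $u$ and a set $S$ within $\varepsilon/4$ of the infimum defining $\alpha$.

Condition on no sample lying in $S$, which has probability at least $(1-p)^n$. The vectors $X_i=v(x_i)$ remain i.i.d., with $\mathbb EX_iX_i^\top\preceq2I$ and
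$$\bar\alpha:=\mathbb E\big[\langle u,X_i\rangle^21_{\|X_i\|^2\le K}\big]\le\min(2,\ \alpha+2p+\varepsilon/4).$$

Define the corrections
$$w_i=\frac{\langle u,X_i\rangle X_i}{\|X_i\|^2}\,1_{\|X_i\|^2>K},\qquad w=\sum_iw_i .$$
Both $\mathbb E\|w_i\|^2$ and $\|\mathbb Ew_i\|$ are at most $2/K$. So $\mathbb E\|w\|^2$ and $\mathbb E\|w-w_i\|^2$ are at most $2\rho+4\rho^2\le3\rho$.

For each $i$,
$$\langle u-w,X_i\rangle=\langle u,X_i\rangle1_{\|X_i\|^2\le K}-\langle w-w_i,X_i\rangle .$$
The last term has second moment at most $6\rho$, because $w-w_i$ is independent of $X_i$.

Since $\|u-w\|_n\ge\sqrt{\lambda_n}\,\|u-w\|$, we have $\min(\sqrt{\lambda_n},2)\le\|u-w\|_n+2\|w\|$. By Minkowski's inequality,
$$\mathbb E\min(\lambda_n,4)\le(\sqrt{\bar\alpha}+6\sqrt\rho)^2\le\alpha+2p+\varepsilon/2 .$$
As $\alpha+2p+\varepsilon\le3$, Markov's inequality gives $\lambda_n<\alpha+2p+\varepsilon$ with conditional probability at least $\varepsilon/6$. ∎

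*Proof of Corollary 1.3.* For the first inequality, apply Theorem 1.2 with $K=\varepsilon^5n/C$ and $p=t/K$, noting that $\ln(2d/\delta)\le3t$.

For the second, apply Theorem 1.1 with accuracy $\varepsilon/2$, $K=Cn/\varepsilon^2$ and $p=t/K$. For large $C$ we have $2p\le\varepsilon/2$ and $\frac{\varepsilon}{12}(1-p)^n\ge\frac\varepsilon{12}\delta^{1/4}>\delta$. ∎

*Proof of Theorem 1.5, part 1.* When $\mathrm{OPT}=0$, any finite ratio requires exact recovery. For $n<d$, this has probability zero on a Gaussian random element of $\mathcal F$.

In the other case, choose $f$ with $\|f\|_D=1$ and $S$ with $D(S)\le2/R_\beta$, such that $c:=\|f1_S\|_D^2\ge1-\beta$. Consider two label functions.

- For $y=0$, the algorithm must output $0$.
- For $y=f1_S$, the output $0$ has loss $c$, while $cf$ has loss $c(1-c)\le\beta c$. So the algorithm must not output $0$.

The two inputs are identical when the sample misses $S$, which has probability at least $e^{-4n/R_\beta}>2\delta$. So one of them has failure probability above $\delta$. ∎

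*Proof of Theorem 1.4, part 2.* We modify the construction of [CP19, Section 8], replacing its points by cubes. The domain consists of $d/r$ copies of $\{\pm1\}^r$, each uniform with total probability $r/K$. The remaining probability sits on one point, where $v=0$. At a point $\xi$ of the $j$th cube, $v$ equals $\sqrt{K/r}\,\xi$ on the $j$th block of $r$ coordinates and is zero elsewhere.

Then $\mathbb Evv^\top=I$ and the condition number is $K$. Taking $S$ to be one cube gives $R\ge K/r$. Khintchine's inequality gives $\kappa_4\le3K/r$, so $R\le12K/r$ by (1). In both cases below, we draw $f^*\sim N(0,\frac K{nd}I)$.

First let the labels be noiseless. Suppose $d/r\ge4$ and $n\le\frac K{4r}\ln\frac dr$. Each cube is missed with probability at least $\sqrt{r/d}$, and these events are negatively correlated. By Chebyshev's inequality, some cube is missed with probability at least $1/2$. Exact recovery then fails.

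Next add independent $N(0,K/d)$ noise on the cubes, so that $\mathrm{OPT}=1$. The posterior of $f^*$ is Gaussian with inverse covariance
$$\frac dK\Big(nI+\sum_iv(x_i)v(x_i)^\top\Big).$$
With probability at least $1/2$, its trace is at most $4nd^2/K$. Then at least half of its eigenvalues are at most $8nd/K$. By Anderson's inequality, the squared error of any estimate stochastically dominates $\frac K{8nd}\chi^2_{\lceil d/2\rceil}$. This is $\Omega(K/n)$ with probability $2/3$. Success with probability $3/4$ therefore requires $n=\Omega(K/\varepsilon)$.

The two bounds suffice, since $\frac Kr\ln d\le\frac Kr\ln\frac dr+K$. ∎

## 7 Application to Multivariate Polynomials

We now verify Example 1.6.

**Corollary 7.1.** *There is a constant $C$ such that the following holds for $k\ge1$ and $m\ge Ck$. Let $\mathcal F$ be the polynomials of degree at most $k$ under the uniform distribution on $[-1,1]^m$ or $\{\pm1\}^m$. Then $O(d)$ i.i.d. leverage score samples give $\lambda_n\ge1/4$ with probability $1-1/d$. With $O(d/\varepsilon)$ samples, weighted least squares satisfies $\mathbb E\|\tilde f-f^*\|_D^2\le\varepsilon\,\mathrm{OPT}$ conditioned on this event.*

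*Proof.* By (7) and the bound on $f'$ in Section 5, it suffices to show that $R\ln d=O(d)$ under $D_{\mathcal F}$. On both domains, $(m/k)^k\le d\le(2em/k)^k$. On both, under the uniform distribution, $\kappa_4\le c^k$ for an absolute constant $c$. This is due to Bonami [Bon70] for $\{\pm1\}^m$, and follows from the moment comparison of Carbery and Wright [CW01] for $[-1,1]^m$.

On $\{\pm1\}^m$ we have $D_{\mathcal F}=D$, and (1) gives $R\le4c^k\le4d\,(ck/m)^k$.

On $[-1,1]^m$, let $\Omega$ be the set of points with at least $m/4$ coordinates satisfying $|x_i|\ge1/\sqrt3$. By Hoeffding's inequality, $D(\Omega^c)\le e^{-m/20}\le c^{-k}/8$ for large $C$. The monomials $3^{k/2}\prod_{i\in I}x_i$ with $|I|=k$ are orthonormal, so $\tau\ge(m/4k)^k$ on $\Omega$.

By (1), any set $S$ carrying half the energy of a polynomial has $D(S)\ge c^{-k}/4$. Therefore
$$D_{\mathcal F}(S)\ge D(S\cap\Omega)\cdot\frac{(m/4k)^k}{d}\ge\frac1{8d}\Big(\frac m{4ck}\Big)^k .$$

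On both domains, we conclude that
$$R\ln d\le8d\cdot k\ln(2em/k)\cdot(4ck/m)^k,$$
which is $O(d)$ once $m\ge8ck$. ∎

## References

- [Bon70] A. Bonami. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Ann. Inst. Fourier*, 1970.
- [BSS12] J. Batson, D. Spielman, N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 2012.
- [BvH24] T. Brailovskaya, R. van Handel. Universality and sharp matrix concentration inequalities. *Geom. Funct. Anal.*, 2024.
- [CDL13] A. Cohen, M. Davenport, D. Leviatan. On the stability and accuracy of least squares approximations. *Found. Comput. Math.*, 2013.
- [CP19] X. Chen, E. Price. Active regression via linear-sample sparsification. *COLT*, 2019. arXiv:1711.10051.
- [CW01] A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 2001.
- [EME24] A. El Hanchi, C. Maddison, M. Erdogdu. Minimax linear regression under the quantile risk. *COLT*, 2024.
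- [KM15] V. Koltchinskii, S. Mendelson. Bounding the smallest singular value of a random matrix without concentration. *IMRN*, 2015.
- [Oli16] R. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. *Probab. Theory Related Fields*, 2016.
- [Rou84] P. Rousseeuw. Least median of squares regression. *J. Amer. Statist. Assoc.*, 1984.
- [Rud99] M. Rudelson. Random vectors in the isotropic position. *J. Funct. Anal.*, 1999.
- [SV13] N. Srivastava, R. Vershynin. Covariance estimation for distributions with $2+\varepsilon$ moments. *Ann. Probab.*, 2013.
- [Tik18] K. Tikhomirov. Sample covariance matrices of heavy-tailed distributions. *IMRN*, 2018.
- [Tro12] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
- [Tro25] J. Tropp. Comparison theorems for the minimum eigenvalue of a random positive-semidefinite matrix. arXiv preprint, 2025.
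- [Yas14] P. Yaskov. Lower bounds on the smallest eigenvalue of a sample covariance matrix. *Electron. Commun. Probab.*, 2014.
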